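# Prior-Shaped Thresholds for Unfolded Grant-Free Receivers: Pilot Length Limits Without False Alarms

Claude

*Autonomous unpublished manuscript*

***Abstract*— The model-driven prior information aided network (M-PIAN) of Bai *et al.* estimates a sparse channel when $r$ active pilots out of $M$ are known and $u$ are not. Its convergence theorem excludes false alarms in every layer, under a coherence condition that needs pilots of length of order $(r+u)^2$ in a large pool. We determine how far this can be improved, for real pilots, weights shared by all layers, worst-case channels and priors, and $u\le r$. We use the prior to raise the thresholds of a few pilots outside it. With an explicit rule, random pilots of length $O((r+u^2)\log M)$ give linear convergence and noise stability without false alarms. We also prove a converse for $M\ge r^2$ and any weights that keep the normalization and error bound of the M-PIAN theorem. For every pilot matrix of length $l$, every threshold rule and every $n\le u$, the $n$ largest thresholds must in some run add up to at least $r\sqrt{un}/l$ times the smallest, up to logarithmic factors. At the lengths where it applies, our rule is optimal for all these $n$ at once, up to logarithmic factors. Under the same assumptions, if the threshold profile depends only on the prior and varies by a factor of at most $D\le\sqrt u$, the shortest pilot length is $u^2+r\sqrt u/D$ up to logarithmic factors. M-PIAN is the case $D=1$.**

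***Index Terms*— Deep unfolding, grant-free access, partially known support, compressive sensing, lower bounds.**

## I. Introduction

In massive machine-type communication, a base station (BS) serves many devices, few of which transmit at the same time. In grant-free access, each active device sends a non-orthogonal pilot together with its data. Pilot detection and channel estimation then form a compressive sensing (CS) problem, whose main cost is the pilot length.

Deep unfolding solves this problem with a fixed number of simple layers. In [2], Gregor and LeCun learn the weights of iterative soft thresholding. In [3], Chen *et al.* prove linear convergence of such networks under a coherence condition. Their thresholds keep every iterate inside the true support, so no layer raises a false alarm. Shi *et al.* [4] and Zou *et al.* [5] develop unfolded receivers with convergence guarantees for massive access.

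In [1], Bai *et al.* observe that the cyclic redundancy check (CRC) of a first decoding round reveals part of the support. Their M-PIAN exempts these pilots from thresholding and applies one common threshold to all the others. Let $r$ active pilots be known and $u$ unknown, and put $s=r+u$. Theorem 2 of [1] states linear convergence without false alarms. Its contraction step, inequality (45) there, needs a coherence below $1/(s-1)$. By the Welch bound [6] (see Lemma 5), the pilot length must then be at least of order $\min\{M,s^2\}$, however much of the support is known.

The closest sharp results concern orthogonal matching pursuit (OMP) with a partly known support. In [7], Herzet *et al.* exclude wrong selections when the coherence is below $1/(r+2u-1)$, which again costs order $s^2$. In [8], Ge and Chen obtain the restricted isometry condition $\delta_{s+1}<1/\sqrt{u+1}$, which random pilots meet at a length of order $su\log(\mathrm eM/s)$. Both conditions are optimal in terms of their own parameter, but this does not determine the shortest pilots. Modified CS [9] needs only order $s\log(\mathrm eM/s)$ symbols, but its guarantee concerns the minimizer of a convex program and does not control the iterates.

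These works leave open how short the pilots of M-PIAN can be, and whether a common threshold makes full use of the prior. Our contributions are as follows, all for the real worst-case model of Section II with $u\le r$.

1) We give a rule that computes one threshold per pilot from the prior. It provides a guarantee of the same form as [1, Theorem 2] at pilot length $O(u^2\log M+r\log(\mathrm eM/r))$, and it raises at most $u$ thresholds. In weighted $\ell_1$ minimization [10], the weights express how likely an index is to be active. Ours measure how much interference the known pilots relay to it.

2) We bound from below the threshold variation that any rule needs. The bound holds for all pilots and all learned weights when the pool is large enough, and it depends explicitly on the step size and overshoot of the network. Under the normalization and error bound of [1], it matches our rule up to logarithms, even among rules that see the received signal.

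3) For $M\ge r^2$ and under that normalization and error bound, we find the shortest pilot length, up to logarithms, for $\ell_p$ budgets on a prior-dependent threshold profile. A zero budget gives the limit of M-PIAN itself.

Section II describes the model, and Section III presents the threshold rule. Section IV states the theorems, Section V compares the resulting pilot lengths, and Section VI concludes. The proofs are in the appendices.

We write $A_{IJ}$ for a submatrix, $P_R$ for a set of columns, and $x_I$ for a subvector. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. The *energy* of a set of entries is the sum of their squares. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. System Description

### A. System Model

As in the convergence analysis of [1], we work over the reals. The BS receives
$$y=Ph^*+\zeta,\qquad P\in\mathbb R^{l\times M},\qquad \|\zeta\|_2\le\sigma, \tag{1}$$
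where $l$ is the pilot length and $M$ is the size of the pilot pool. It also holds a prior set $R$ of pilot indices.

Fix $\omega>0$ and integers $r\ge3$ and $1\le u\le r$, with $s=r+u\le M$. In the notation of [1], $l=l_p$, $r=M_r$ and $s=M_s$. A pair $(h^*,R)$ is *admissible* if
$$|R|\le r,\qquad |\operatorname{supp}(h^*)\setminus R|\le u,\qquad \|h^*\|_\infty\le\omega .$$
We allow zero entries of $h^*$ inside $R$. For thresholds that do not depend on $y$, this changes nothing, because support containment and uniform error bounds pass to such channels by continuity.

### B. Prior Information Aided Receiver

*Definition 1 (Shaped M-PIAN):* Let $W\in\mathbb R^{M\times l}$ and $h^0=0$. Layer $t$ computes $z^t=h^t+W(y-Ph^t)$ and
$$h^{t+1}_j=\begin{cases}z^t_j,& j\in R,\\ \operatorname{sign}(z_j^t)\max\{|z^t_j|-\theta^td_j^t,\,0\},& j\notin R.\end{cases} \tag{2}$$
Here $\theta^t\ge0$ is the base threshold, and the numbers $d_j^t\ge1$ form the *profile*. Both may depend on $t$, $R$ and $y$. The profile is *prior-only* if $d_j^t=d_j(R)$.

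The network of [1, Definition 2] has $d_j^t=1$.

*Definition 2 (Reliability):* The network is *reliable* if, for every admissible pair and $\zeta=0$, we have $h^t\to h^*$ and
$$\operatorname{supp}(h^t)\subseteq R\cup\operatorname{supp}(h^*)\quad\text{for all }t. \tag{3}$$

*Definition 3 (Shaping Cost):* For $1\le n\le u$, let $K_n$ be the supremum, over all layers of all noiseless admissible runs, of the sum of the $n$ largest $d_j^t$.

Thus $K_n\ge n$, with equality for M-PIAN. Finally, we put
$$G=WP,\quad N=G-I,\quad \gamma=\min_kG_{kk},\quad \kappa=\sup_{t\ge0,\ 1\le|S|\le r}\|(N_{SS})^t\|. \tag{4}$$
The number $\gamma$ is the smallest step size. The number $\kappa\ge1$ measures overshoot. Indeed, if $\operatorname{supp}(h^*)\subseteq R$, the noiseless error of a reliable network is supported on $R$ and satisfies
$$h_R^t-h_R^*=-(-N_{RR})^th_R^*. \tag{5}$$

For a reliable network, these quantities are bounded in the following cases.

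- Theorem 2 of [1] assumes $G_{kk}=1$ and bounds the noiseless error by $s\omega$. Hence $\gamma=1$ and $\kappa\le s$, whatever the convergence rate.
- If $G$ is symmetric, as for $W=P^T$, then $\kappa=1$.
- For any $W$, an error of order $\exp(-\alpha t)$ gives $\gamma\ge1-\exp(-\alpha)$.

## III. Receiver With Prior-Shaped Thresholds

### A. Interference Relayed by the Known Pilots

We first give the intuition for the design. A known pilot $k$ is never thresholded. Its estimate therefore absorbs part of the error on an unknown pilot $i$ and passes it to an idle pilot $j$ with gain $N_{jk}N_{ki}$.

For random pilots, the $u$ unknown pilots together send about $\sqrt u/l$ through each $k$. An unfavorable prior aligns $r$ such terms, so $j$ receives about $r\sqrt u/l$. A common threshold must cover the worst $j$, and it then biases every unknown pilot by that amount.

However, one prior cannot be strongly aligned with many idle pilots. The BS can find the exposed ones from $P$ and $R$ and raise only their thresholds.

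### B. The Threshold Rule

Take $W=P^T$, where $P$ has unit columns. On the indices outside $R$, define
$$X^0=N_{R^cR^c},\qquad X^m=N_{R^cR}(N_{RR})^{m-1}N_{RR^c}\quad(m\ge1).$$
The matrix $X^m$ describes interference relayed $m$ times through the known pilots. It is zero for $m\ge1$ if $R$ is empty.

**Algorithm 1** Prior-Shaped Thresholds

1. For $j\notin R$, let $\nu_j^m$ be the $\ell_2$ norm of the $u$ largest off-diagonal magnitudes in row $j$ of $X^m$ (all of them if there are fewer).
2. Compute the exposure $\psi_j=4\sqrt u\sum_{m\ge0}2^m\nu_j^m$.
3. Set $d_j(R)=\max\{1,\ 2/3+\psi_j\}$.
4. Run (2) with $\theta^t=E_t/(4\sqrt u)$, where $E_t=s\omega2^{-t}+8\sqrt u\,\sigma$.

The profile is computed once per prior, by matrix products and sorting. For a network with $T$ layers, the series can be cut at $m=T$, since the analysis of layer $t$ uses only the terms with $m\le t$.

## IV. Theoretical Analysis

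We first state the guarantee of the rule.

*Theorem 1 (Convergence Guarantee):* There are absolute constants $C_0\ge C_1>0$ with the following property. Let $P$ have independent uniform entries $\pm1/\sqrt l$, where
$$l\ge C_0\big(u^2\ln M+r\ln(\mathrm eM/r)\big), \tag{6}$$
and put $\Delta=C_1r\sqrt u\,\ln(\mathrm eM/r)/l\le\sqrt u$. With probability at least $1-1/M$, Algorithm 1 satisfies both statements below.

(i) For every admissible pair and every noise with $\|\zeta\|_2\le\sigma$, condition (3) holds and
$$\|h^t-h^*\|_2\le s\omega2^{-t}+8\sqrt u\,\sigma\quad\text{for all }t. \tag{7}$$

(ii) For every prior, at most $\Delta^2$ entries of $d(R)$ exceed 1, and $\|d(R)-\mathbf 1\|_2\le\Delta$. If $\Delta\le1$, no entry exceeds 1, and the network is M-PIAN.

Each known pilot thus costs only a logarithmic number of pilot symbols. By (ii) and the Cauchy–Schwarz inequality,
$$K_n\le n+\sqrt n\,\Delta. \tag{8}$$
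The next theorem shows that the second term is necessary.

*Theorem 2 (Necessary Shaping):* Consider any reliable network, with arbitrary $P$, $W$ and thresholds. Suppose that $M\ge r^2$ or $M\ge32\kappa^2l/\gamma^2$. Then for every $1\le n\le u$,
$$K_n\ \ge\ \frac{c\,\gamma^2}{\log_2^4(2\kappa u)}\cdot\frac{r\sqrt{un}}{l}. \tag{9}$$

The theorem assumes no symmetry of $G$, no incoherence and no limit on the depth. In the setting of [1], the first factor in (9) is at least $c/\ln^4s$. Together with $K_n\ge n$, this matches (8) up to logarithms for all $n$ at once. For symmetric $G$ with unit diagonal, a pool with $M\ge32l$ is already enough.

We can now express the pilot length in terms of the amount of shaping allowed.

*Theorem 3 (Shortest Pilot Length):* Let $M\ge r^2$, $1\le p\le\infty$ and $0\le B\le u$. Let $l^*$ be the least pilot length of a reliable network such that

- $G_{kk}=1$ for all $k$;
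- the noiseless $\ell_2$ error is at most $s\omega$ in every layer of every admissible run;
- the profile is prior-only, with $\|d(R)-\mathbf 1\|_p\le B$ for every prior.

Then
$$\frac{cQ}{\ln^4s}\le l^*\le CQ\ln M,\qquad Q=u^2+r+\frac{r\sqrt u}{(1+B)^{\min\{1,\,p/2\}}}. \tag{10}$$
The upper bound is attained with the guarantee (7).

For $B=0$, Theorem 3 gives the limit of M-PIAN. The guarantee of [1, Theorem 2] extends down to length $u^2+r\sqrt u$, up to logarithms, and no pilot design or training takes it further. For $p=\infty$ and $B=D-1$, thresholds that vary by a factor $D\le\sqrt u$ divide the second term by $D$. For $p=1$, a total increase of $B$ divides it only by $\sqrt{1+B}$, because one prior can expose many idle pilots moderately.

The term $u^2$ is the familiar square-root bottleneck, now confined to the unknown pilots. The new part of (10) is its dependence on the profile.

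## V. Comparison of Pilot Lengths

The table gives orders of magnitude in the setting of Theorem 3, with logarithms omitted. The first two rows are the lengths used by earlier sufficient conditions. The last two are both necessary and sufficient.

| Receiver | General | $u=s^{1/4}$ | $u=s^{1/2}$ | $u=s^{2/3}$ |
|---|---|---|---|---|
| Coherence conditions [1], [7] | $s^2$ | $s^2$ | $s^2$ | $s^2$ |
| OMP under the condition of [8] | $su$ | $s^{5/4}$ | $s^{3/2}$ | $s^{5/3}$ |
| Best M-PIAN | $u^2+s\sqrt u$ | $s^{9/8}$ | $s^{5/4}$ | $s^{4/3}$ |
| Best prior-only profile, $B=u$ | $u^2+s$ | $s$ | $s$ | $s^{4/3}$ |

Shaping improves the exponent when $u=s^a$ with $0<a<2/3$. For $a\le1/2$, it gives a nearly linear pilot length. If a fixed fraction of the active pilots stays unknown, all four rows are quadratic. These are scaling statements: we have not optimized the constants or run simulations.

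## VI. Conclusion

We have found, up to logarithmic factors, the pilot length at which a prior information aided network converges without false alarms, under the assumptions of Theorem 3. With a common threshold, each known pilot costs about $\sqrt u$ pilot symbols. Raising a few thresholds according to the prior removes this factor, and our rule raises them by nearly the least possible amount. The lower bounds do not cover layer-dependent weight matrices, average-case guarantees, or receivers that tolerate temporary false alarms. Whether the factor $\gamma^2$ in (9) can be removed remains open.

## Appendix A: Proof of Theorem 1

We use two published results.

*Lemma 1 ([11, Theorem 9.2]):* Let $P$ be the random matrix of Theorem 1 and let $0<\epsilon<1$. If $l\ge C(s\ln(\mathrm eM/s)+\ln(2/\epsilon))$, then with probability at least $1-\epsilon$ we have $\|P_S^TP_S-I\|\le1/8$ for all $|S|\le s$.

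*Lemma 2 (Hanson–Wright inequality [12, Theorem 1.1]):* If $\xi$ is a vector of independent uniform signs and $\operatorname{tr}A=0$, then for $x>0$,
$$\Pr\{|\xi^TA\xi|>x\}\le2\exp\big(-c\min\{x^2/\|A\|_F^2,\ x/\|A\|\}\big).$$

*Step 1: the relayed interference.* Put $\rho=r\ln(\mathrm eM/r)\ge r$. There are at most $\exp(\rho)$ priors. By (6), Lemma 1 and Hoeffding's inequality, with probability at least $1-1/(2M)$,
$$\|N_{SS}\|\le\tfrac18\quad(|S|\le s),\qquad |N_{ji}|\le\tfrac1{48u}\quad(\text{all }j,i). \tag{11}$$

Fix a prior $R$, integers $m\ge1$ and $1\le n\le u$, and a set $\mathcal E$ of at most $nu$ ordered pairs of distinct indices outside $R$. Let $Z$ be supported on $\mathcal E$ with $\|Z\|_F=1$. Condition on any $P_R$ with $\|N_{RR}\|\le1/8$.

Let $p_j$ denote the columns of $P$. Then $X^m_{ji}=p_j^TV_mp_i$, where $V_m=P_R(N_{RR})^{m-1}P_R^T$ has rank at most $r$ and norm at most $9\cdot8^{-m}$. Hence $\sum Z_{ji}X^m_{ji}$ is a quadratic form in the signs of the columns outside $R$, with matrix $A=(Z\otimes V_m)/l$.

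This matrix has trace zero, because $Z$ has zero diagonal. With $\beta=9\cdot8^{-m}/l$, we have $\|A\|\le\beta$ and $\|A\|_F\le\beta\sqrt r$. For $\Lambda\ge r$, Lemma 2 gives
$$\Pr\Big\{\Big|\sum Z_{ji}X^m_{ji}\Big|>\beta\Lambda\Big\}\le2\exp(-c\Lambda).$$

Let $Z$ range over a $1/2$-net of the unit sphere on $\mathcal E$ with at most $5^{nu}$ points. For given $n$, there are at most $\exp(\rho)(5M^2)^{nu}$ triples $(R,\mathcal E,Z)$. Take $\Lambda=C2^m(\rho+nu\ln M)$ with $C$ large. The failure probabilities, summed over all triples and all $n$ and $m$, are at most $1/(2M)$.

A Euclidean norm is at most twice the largest inner product with the net. So with probability at least $1-1/M$, (11) holds and, for all $R,n,m,\mathcal E$,
$$\Big(\sum_{(j,i)\in\mathcal E}(X^m_{ji})^2\Big)^{1/2}\le C_2\,4^{-m}\,\frac{\rho+nu\ln M}{l}, \tag{12}$$
where $C_2$ does not depend on $C_0$. We work on this event and set $C_1=24C_2$.

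*Step 2: the profile.* Let $J$ be a set of $n\le u$ indices outside $R$. The sum $\sum_{j\in J}(\nu_j^m)^2$ is the energy of at most $nu$ off-diagonal entries of $X^m$. We use (11) for $m=0$ and (12) for $m\ge1$. For $C_0\ge48C_2$, the triangle inequality gives
$$\|\psi_J\|_2\le\frac{\sqrt n}{12}+4C_2\sqrt u\,\frac{\rho+nu\ln M}{l}\le\frac{\sqrt n+\Delta}{6}. \tag{13}$$
The last step uses $n\sqrt u\le u\sqrt n$ and (6).

Let $F=\{j:d_j>1\}=\{j:\psi_j>1/3\}$. For every nonempty $J\subseteq F$ with $|J|\le u$, (13) gives $\sqrt{|J|}<\Delta\le\sqrt u$. Hence $|F|<u$, and either $F$ is empty or $1\le|F|<\Delta^2$. Applying (13) to $F$ yields
$$\|d-\mathbf 1\|_2\le\|\psi_F\|_2\le\Delta/3.$$
This proves (ii). It also gives $\|d_U\|_2\le\frac43\sqrt u$ whenever $|U|\le u$.

*Step 3: convergence.* As in [3], we argue by induction on the layer. Put $U=\operatorname{supp}(h^*)\setminus R$, $S=R\cup U$, $e^t=h^t-h^*$ and $b=P^T\zeta$. Then
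$$z^t=h^*-Ne^t+b,\qquad |b_j|\le\sigma,\qquad \|b_S\|_2\le2\sigma .$$
Assume that $e^\tau$ is supported on $S$ and that $\|e^\tau\|_2\le E_\tau$ for all $\tau\le t$. This holds for $t=0$.

The entries in $R$ are not thresholded, so $e_R^{\tau+1}=-N_{RR}e_R^\tau-N_{RU}e_U^\tau+b_R$. Solving this recursion gives
$$e_R^t=q^t+\sum_{m=1}^t(-1)^m(N_{RR})^{m-1}N_{RU}\,e_U^{t-m},$$
where $q^t=(-N_{RR})^te_R^0+\sum_{m<t}(-N_{RR})^mb_R$. By (11), $\|q^t\|_2\le8^{-t}\sqrt r\,\omega+\frac{16}7\sigma$.

Let $j\notin S$. We have $\|N_{jR}\|\le1/8$, $E_{t-m}\le2^mE_t$ and $s\ge2\sqrt{ru}$. Therefore
$$|z_j^t|\le\sum_{m=0}^t\nu_j^mE_{t-m}+\frac{2^{-t}\sqrt r\,\omega}{8}+\frac97\sigma\le\frac{\psi_jE_t}{4\sqrt u}+\frac{E_t}{6\sqrt u}\le\theta^td_j .$$
Thus $h_j^{t+1}=0$. On $U$, thresholding moves entry $i$ by at most $\theta^td_i$. Hence
$$\|e^{t+1}\|_2\le\frac{E_t}8+2\sigma+\theta^t\|d_U\|_2\le\frac{E_t}8+2\sigma+\frac{E_t}3\le E_{t+1}.$$
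This completes the induction and proves (i). ∎

## Appendix B: Proof of Theorem 2

The network is reliable throughout this appendix. By (5), $N_{SS}$ has spectral radius below 1 whenever $|S|\le r$. So $\kappa$ is finite, and the eigenvalues of the real matrix $G_{SS}$ have positive real part. It follows that
$$\det G_{SS}>0\quad(|S|\le r),\qquad 0<G_{kk}<2,\qquad l\ge r. \tag{14}$$

We need three lemmas. The first is a counterpart, for (2), of the exact recovery conditions for OMP in [13] and [7].

*Lemma 3 (First Activation):* Let $S$ be the disjoint union of $R$ and $U$, with $|S|\le r$ and $|U|\le u$. Let $x\in\mathbb R^S$ be nonzero and vanish on $R$. In some layer $t$ of some noiseless admissible run with prior $R$,
$$|G_{jS}G_{SS}^{-1}x|\le d_j^t\,\max_{i\in U}\frac{|x_i|}{d_i^t}\qquad\text{for all }j\notin S.$$

*Proof:* Let $h^*$ be supported on $S$ with $h_S^*=\epsilon G_{SS}^{-1}x$, where $\epsilon>0$ is small enough for admissibility. As long as $h^t=0$, we have $z^t=Gh^*$. This vector equals $\epsilon x$ on $S$, so it vanishes on $R$.

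Since $h^t\to h^*\ne0$, there is a first $t$ with $h^{t+1}\ne0$. By (3), some $i\in U$ has $\epsilon|x_i|>\theta^td_i^t$, while every $j\notin S$ has $\epsilon|G_{jS}G_{SS}^{-1}x|\le\theta^td_j^t$. Eliminating $\theta^t$ proves the claim. ∎

The second lemma removes the inverse. It uses the determinantal averaging identity that Mutný *et al.* [14] prove for positive definite matrices, which we rederive without symmetry. It then applies Markov's inequality, as in the polynomial method of Nisan and Szegedy [15]. That inequality states that a real polynomial $\pi$ of degree at most $m$ satisfies $\max_I|\pi'|\le(2m^2/|I|)\max_I|\pi|$ on any compact interval $I$ [16].

*Lemma 4 (Low-Order Terms):* Let $|S|\le r$, $a,x\in\mathbb R^S$ and $K>0$. Suppose that $|a_A^TG_{AA}^{-1}x_A|\le K$ for every nonempty $A\subseteq S$. With $\ell=\log_2(4+\kappa\|a\|_2\|x\|_2/K)$,
$$|a^Tx|\le CK\ell^2,\qquad |a^TN_{SS}x|\le CK\ell^4 .$$

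*Proof:* For $0\le\lambda\le1$, we have $I+\lambda N_{SS}=(1-\lambda)I+\lambda G_{SS}$. Put
$$\mu_A=\lambda^{|A|}(1-\lambda)^{|S\setminus A|}\det G_{AA}\ge0,$$
where the empty determinant is 1. Expanding by linearity in the rows indexed by $S$ gives
$$\det(I+\lambda N_{SS})=\sum_{A\subseteq S}\mu_A>0,$$
$$\det\begin{pmatrix}I+\lambda N_{SS}&\lambda x\\ a^T&0\end{pmatrix}=-\sum_{\emptyset\ne A\subseteq S}\mu_A\,a_A^TG_{AA}^{-1}x_A .$$
By the Schur complement formula, the function $g(\lambda)=\lambda a^T(I+\lambda N_{SS})^{-1}x$ is minus the ratio of the second determinant to the first. Hence $|g|\le K$ on $[0,1]$.

The expansion $g(\lambda)=\lambda a^Tx-\lambda^2a^TN_{SS}x+\cdots$ has coefficients bounded by $\kappa\|a\|_2\|x\|_2$. Let $\pi$ be its truncation at degree $m=\lceil\ell\rceil\ge2$. On $[0,1/2]$, the remainder is at most $\kappa\|a\|_2\|x\|_22^{-m}\le K$, so $|\pi|\le2K$ there. Applying Markov's inequality once and twice gives $|\pi'(0)|\le8m^2K$ and $|\pi''(0)|\le32m^4K$. ∎

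The third lemma is a standard form of the Welch bound.

*Lemma 5 (Rank and Energy):* Let $A$ be an $M\times M$ matrix of rank at most $l$, with diagonal entries at least $\gamma>0$. For at least $M/2$ indices $k$, both row $k$ and column $k$ have energy at least $\gamma^2M/(4l)$.

*Proof:* Let $\Pi$ be the orthogonal projector onto the column space of $A$. Since $A=\Pi A$, the Cauchy–Schwarz inequality gives $A_{kk}^2\le\Pi_{kk}\sum_jA_{jk}^2$. As $\operatorname{tr}\Pi\le l$, at most $M/4$ indices have $\Pi_{kk}>4l/M$. The same argument applies to $A^T$. ∎

We now prove the theorem. We may assume that $K_n$ is finite. Put
$$L=\log_2^4(2\kappa u),\qquad v=\frac{\gamma^2}{32l},\qquad \chi=rv\sqrt{un}.$$
We must show that $\chi\le CK_nL$. Call $k$ *good* if row $k$ and column $k$ of $G$ both have energy at least $8Mv$. By Lemma 5, at least $M/2$ indices are good.

*Step 1: a bound on the relayed interference.* Let $U$ and $J$ be disjoint sets. Let $x,\xi\in[-1,1]^M$ be supported on $U$ and $J$, respectively. Define
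$$w_k=(G^T\xi)_k\,(Gx)_k\quad\text{for }k\notin U\cup J,$$
and $w_k=0$ otherwise.

First suppose that $|U|\le u$ and $|J|\le n$. Let $R$ be disjoint from both, with $|R|+|U|+|J|\le r$. Put $S=R\cup U$ and $a=(G^T\xi)_S$, so that $\|a\|_2\le\kappa\sqrt n$.

For each nonempty $A\subseteq S$, apply Lemma 3 with prior $A\cap R$ and sum over $j\in J$. This gives $|a_A^TG_{AA}^{-1}x_A|\le K_n$, which is also trivially true if $x_A=0$. By Lemma 4,
$$\Big|\sum_{k\in S}(G^T\xi)_k(Nx)_k\Big|\le CK_nL .$$
The same bound holds with $S=U$. Subtracting the two sums gives $|\sum_{k\in R}w_k|\le CK_nL$. Treating the positive and negative terms separately gives $\sum_{k\in R}|w_k|\le CK_nL$.

Now let $U$ and $J$ have any size, and let $Y$ be the sum of the $r$ largest $|w_k|$. Split the indices contributing to $Y$ into pieces of size at most $r_0=\lfloor r/3\rfloor\ge r/5$. Split $U$ and $J$ into pieces of size at most $\min\{u,r_0\}$ and $\min\{n,r_0\}$, respectively. By bilinearity,
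$$Y\le CK_nL\,(1+|U|/u)(1+|J|/n). \tag{15}$$

*Step 2: a random choice.* Independently for each index, place it in $U$ with probability $u/(4M)$, in $J$ with probability $n/(4M)$, and otherwise in neither. The last case has probability at least $1/2$. Give $x$ and $\xi$ independent uniform signs on $U$ and $J$.

The variables $|U|/u$ and $|J|/n$ have fourth moments bounded by an absolute constant. So (15) gives
$$\mathbb EY^2\le CK_n^2L^2. \tag{16}$$
Every $|w_k|$ outside the $r$ largest is at most $Y/r$. It remains to show that the $w_k$ cannot all be small.

*Step 3: the case $M\ge r^2$.* If $Mv<1$, then $\chi<r^2/M\le1$, and we are done. Suppose that $Mv\ge1$, and let $H$ be the off-diagonal part of $G$.

For a good $k$, let $\eta_k$ be the product of the Euclidean norms of row $k$ and column $k$ of $H$. By (14), $\eta_k\ge8Mv-4\ge4Mv\ge4$. The principal submatrices of $N$ of orders one and two have determinants of modulus below 1, so $|H_{jk}H_{kj}|\le2$. The Cauchy–Schwarz inequality then gives $\sum_jH_{jk}^2H_{kj}^2\le2\eta_k$. Therefore
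$$\mathbb Ew_k^2\ge\frac12\cdot\frac{un}{16M^2}\sum_{i\ne j}H_{jk}^2H_{ki}^2\ge\frac{un}{32M^2}(\eta_k^2-2\eta_k)\ge\frac{unv^2}4 .$$
On the other hand, $\sum_kw_k^2\le Y^2+MY^2/r^2\le2MY^2/r^2$. Summing over the good indices gives $\chi^2\le16\,\mathbb EY^2$, and (16) finishes this case.

*Step 4: the case $Mv\ge\kappa^2$.* This is the second hypothesis of the theorem. Put $\tau^2=\kappa^2/(r-1)\le Mv/2$.

Any $r-1$ off-diagonal entries of one row or column of $G$ lie in a principal submatrix of $N$ of order $r$, so their energy is at most $\kappa^2$. Thus fewer than $r-1$ off-diagonal entries of that row or column exceed $\tau$ in magnitude, and their total energy is at most $\kappa^2$.

Fix a good $k$. In its row and column, discard these large entries and the diagonal entry. The row and the column each keep energy at least $3Mv$.

Since each remaining entry has energy at most $Mv/2$, we can split the indices into two parts that each carry row energy at least $Mv$. One part also carries column energy at least $Mv$. We use that part for the column and the other for the row. After removing further indices, we obtain disjoint sets $I_k$ and $J_k$, not containing $k$, such that
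$$\sum_{i\in I_k}G_{ki}^2,\ \ \sum_{j\in J_k}G_{jk}^2\ \in\ [Mv,\tfrac32Mv],$$
and every entry in these sums has magnitude at most $\tau$.

Put $f_1=\sum_{j\in J_k}G_{jk}\xi_j$ and $f_2=\sum_{i\in I_k}G_{ki}x_i$. These two variables and the event $\{k\notin U\cup J\}$ are independent. Their variances lie in $[nv/4,3nv/8]$ and $[uv/4,3uv/8]$. Each is a sum of independent symmetric terms bounded by $\tau$, so
$$\mathbb Ef_1^4\le(2nv+\tau^2)\,\mathbb Ef_1^2,\qquad \mathbb Ef_2^4\le(2uv+\tau^2)\,\mathbb Ef_2^2 .$$

Let $\Gamma^2=2(2nv+\tau^2)(2uv+\tau^2)$. Define the convex function $\phi(w)=w^2$ for $|w|\le\Gamma$, and $\phi(w)=2\Gamma|w|-\Gamma^2$ otherwise. It satisfies
$$w^2-w^4/\Gamma^2\le\phi(w)\le\min\{w^2,\ 2\Gamma|w|\}.$$
Averaging $w_k$ over the signs that do not occur in $f_1$ or $f_2$ gives $f_1f_2\,\mathbf 1\{k\notin U\cup J\}$. By Jensen's inequality,
$$\mathbb E\phi(w_k)\ge\tfrac12\,\mathbb E\phi(f_1f_2)\ge\tfrac14\,\mathbb Ef_1^2\;\mathbb Ef_2^2\ge\frac{unv^2}{64}.$$

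On the other hand, $\sum_k\phi(w_k)\le2\Gamma Y+MY^2/r^2$. Since $M\ge r$ and $\tau^2/M\le2v/r$, we have $\Gamma/M\le6v\sqrt{un}/r$. Summing over the good indices and multiplying by $r^2/M$ gives
$$\chi^2/128\le12\chi\,\mathbb EY+\mathbb EY^2 .$$
With (16), this yields $\chi\le CK_nL$. ∎

## Appendix C: Proof of Theorem 3

Put $\beta=(1+B)^{\min\{1,p/2\}}$.

*Upper bound.* Take $l=\lceil CQ\ln M\rceil$, with $C$ large enough that (6) holds and $\Delta\le\beta/2$. Theorem 1 gives a reliable network with unit diagonal that satisfies (7). It remains to check the budget.

If $B\le1$, then $\Delta\le1$ and $d(R)=\mathbf 1$. If $B>1$, Theorem 1(ii) and Hölder's inequality give
$$\|d(R)-\mathbf 1\|_p\le\Delta^{\max\{1,2/p\}}\le(1+B)/2\le B .$$

*Lower bound.* Here $\gamma=1$ and, by (5), $\kappa\le s$. We bound the three terms of $Q$ separately. The bound $l\ge r$ is in (14).

For the last term, Hölder's inequality gives $K_n\le n+n^{1-1/p}B$. If $p\ge2$, Theorem 2 with $n=1$ gives
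$$l\ge \frac{c\,r\sqrt u}{\beta\ln^4s}. \tag{17}$$
If $p<2$ and $\beta^2\le u$, take $n=\lceil\beta^2\rceil\le u$. Then $K_n\le2n$ and $n\le2\beta^2$, so Theorem 2 again gives (17). If $p<2$ and $\beta^2>u$, the last term of $Q$ is below $r$.

For the term $u^2$, let $d=d(\emptyset)$, whose entries lie in $[1,1+u]$. Define $\widetilde G_{ji}=G_{ji}d_i/d_j$. This matrix has unit diagonal and rank at most $l$.

Fix $j$ and a set $U$ with $j\notin U$ and $|U|\le\min\{u,r-1\}$. For $i\in U$, put $a_i=G_{ji}$ and $x_i=\operatorname{sign}(G_{ji})\,d_i/d_j$. Lemma 3 with the empty prior gives $|a_A^TG_{AA}^{-1}x_A|\le1$ for all nonempty $A\subseteq U$. Since $\|a\|_2\le\kappa$ and $\|x\|_2\le(1+u)\sqrt u$, Lemma 4 gives
$$\sum_{i\in U}|\widetilde G_{ji}|=a^Tx\le C\ln^2s .$$

Using at most two such sets, we see that the $u$ largest off-diagonal magnitudes in any row of $\widetilde G$ sum to at most $C\ln^2s$. Every other off-diagonal magnitude is then at most $C\ln^2s/u$. Comparing with Lemma 5 gives
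$$\frac M{4l}\le1+C\Big(1+\frac M{u^2}\Big)\ln^4s .$$
Since $M\ge r^2\ge u^2$, we obtain $l\ge cu^2/\ln^4s$. The three bounds together prove (10). ∎
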